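# A sharp memory threshold for Bregman geometry in smooth stable row-action methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A row-action method for linear equations in $\mathbb R^n$ reads one equation at a time and updates its iterate together with $m$ memory variables. We consider smooth methods which keep their state when the equation holds and which reduce small residuals to first order. Suppose that $n\ge3$, $m\le n-2$ and solutions are Lyapunov stable. We prove that, near every state in a dense open set, the method takes Bregman steps with a fixed kernel, up to errors of second order in the residual. For transitive exact projection methods these errors vanish. The bound on $m$ is sharp: parallel transport in hyperbolic space gives a stable and convergent projection method on the unit ball which has $n-1$ memory variables and is nowhere of Bregman type. Below the threshold, controllability and connectedness assumptions make the kernel global, and scale invariance then forces it to be a power $\|x\|^r$, $r>1$, of a uniformly convex smooth norm.

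**Keywords:** Bregman projection, Row-action method, Lyapunov stability, Memory, Powers of the norm.

## 1 Introduction

Let $X=\mathbb R^n$, with Euclidean norm $|\cdot|$ and unit sphere $S$. Throughout, "smooth" means $C^\infty$. Let $f$ be a smooth function with positive definite Hessian on an open convex set $\Omega\subset X$. The *Bregman distance* with kernel $f$ is
$$D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$
The *Bregman projection* $x^+$ of $x$ onto $H(a,b)=\{z:\langle a,z\rangle=b\}$ is determined by
$$x^+\in H(a,b),\qquad \nabla f(x^+)=\nabla f(x)+sa\quad\text{for some }s\in\mathbb R. \tag{1}$$
For $z\in H(a,b)\cap\Omega$ one has $D_f(z,x^+)\le D_f(z,x)$, and $D_f(z,\cdot)$ increases along rays from $z$. Hence successive projections which start near a common point of the hyperplanes stay near it, whatever the hyperplanes and their order.

Many algorithms rest on this stability (see [5], [8], [14]). Butnariu, Iusem and Resmerita [6] established the estimates needed for $f(x)=\|x\|^r$ in uniformly convex smooth Banach spaces. They expressed (1) through duality mappings as $x^+=J_r^*(sa+J_r(x))$, and observed that such projections tend to perform better than metric ones. This raises the question whether stability can be obtained by any other mechanism. An algorithm may store more than its current iterate, so we ask how much it must store in order to be stable without being a Bregman method.

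A *method* consists of a finite dimensional manifold $M$ of states, a smooth map $\pi:M\to X$ giving the iterate $x=\pi(w)$, and a smooth update
$$w^+=R(w,a,b),\qquad a\in S,$$
which depends only on $w$ and $H(a,b)$. The domain of $R$ is open, and for fixed $w$ and $a$ it is an interval of values of $b$ containing $\langle a,x\rangle$. Put
$$V_a(w)=\partial_bR(w,a,b)\big|_{b=\langle a,x\rangle},\qquad G_w(a)=d\pi\,V_a(w).$$
We require
$$R(w,a,\langle a,x\rangle)=w,\qquad \langle a,G_w(a)\rangle>0. \tag{2}$$
We extend $V$ and $G$ to all rows by $V_{ca}=cV_a$, $c\in\mathbb R$. They need not be linear in $a$. By (2), the values of $G_w$ span $X$, so $\pi$ is a submersion onto an open set $\Omega$. The number of *memory variables* is $m=\dim M-n$.

A *run* is a sequence of successive updates. The method is *stable* if, for every state $w^*$ and every $\varepsilon>0$, all runs which start close enough to $w^*$ and use hyperplanes through $z=\pi(w^*)$ satisfy $|x^k-z|<\varepsilon$ for all $k$. The memory is not required to stay close to its initial value.

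A *projection method* is a method which is exact and transitive, that is,
$$\pi R(w,a,b)\in H(a,b),\qquad R(R(w,a,b),a,b')=R(w,a,b')$$
whenever these expressions are defined. Then $b\mapsto R(w,a,b)$ is a trajectory of $V_a$. Bregman projections and metric projections both satisfy these two conditions.

A method is *of Bregman type* on an open set $U\subset M$ if there is a smooth family of kernels $f_w$, $w\in U$, with positive definite Hessians on $\pi(U)$, such that for all $a\ne0$ and $z\in\pi(U)$,
$$V_a\big(w\mapsto f_w(z)\big)=0,\qquad \nabla^2f_w(x)\,G_w(a)\in(0,\infty)\,a. \tag{3}$$
A step with residual $\delta=b-\langle a,x\rangle$ then satisfies
$$f_{w^+}=f_w+O(\delta^2),\qquad \nabla f_w(x^+)=\nabla f_w(x)+sa+O(\delta^2).$$
For a projection method, integration of (3) shows that both errors vanish as long as the trajectory stays in $U$.

The closest earlier results start from structural hypotheses. Csiszár [9] derived separable Bregman projections from axioms for rules without memory, among them locality and transitivity. Alvarez, Bolte and Brahic [2, Theorem 3.1] proved that a Riemannian metric is a Hessian exactly when all the fields $x\mapsto x-z$ are gradients. Li, Wang, Lee and Arora [13] used Lie brackets to study when a reparametrized gradient flow is a mirror flow, and [3] allows a change of time in this correspondence.

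Here we start from stability. Theorem 1 shows that, for $n\ge3$, a stable method with $m\le n-2$ is of Bregman type near every state in a dense open set. Theorem 2 shows that this fails for $m=n-1$. Section 4 treats scale invariant methods, where the kernels of [6] reappear, and overparametrized gradient methods. All our results are finite dimensional.

The passage from inaccessibility to a first integral follows an idea of Carathéodory [7]. The dimension counts are in the spirit of the linearity theorems of Faran [11] and Huang [12] for proper maps between balls, although those theorems are not used.

## 2 Stable methods with little memory

Call a tangent vector $Z$ of $M$ *vertical* if $d\pi Z=0$. Let $\mathcal E_w$ be the span at $w$ of the fields $V_a$ and their iterated Lie brackets, and let $\mathcal K_w$ be the space of vertical vectors in $\mathcal E_w$. Then $\dim\mathcal K_w\le m$. Variables which change only at second order in the residual, such as the sums of squared gradients in [10], do not contribute to $\mathcal K_w$.

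**Theorem 1.** *Let $n\ge3$. Consider a stable method with $\dim\mathcal K_w\le n-2$ for every $w$, which is the case if $m\le n-2$.*

*(i) Every nonempty open subset of $M$ contains a nonempty open set on which the method is of Bregman type.*

*(ii) Suppose also that $\mathcal E_w=T_wM$ on a dense set, that the fibers of $\pi$ are connected, and that $\Omega$ is simply connected. Then (3) holds on all of $M$ with a single kernel $f$, independent of the state.*

Besides the theorems of Frobenius and Sard, we use two classical results.

* *Chow's theorem* (see [1]). If a family of vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of trajectories of these fields, traversed in either direction.
* *The local fundamental theorem of projective geometry* (see [16]). Let $d\ge 2$. A continuous injection of a connected open subset of $\mathbb{RP}^d$ into $\mathbb{RP}^d$ which preserves collinearity is the restriction of a projective transformation.

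**Proof.** For a state $w$ and a point $z\ne\pi(w)$, write
$$u=z-\pi(w)=t\theta,\qquad t>0,\quad\theta\in S.$$
Tangent vectors of $M$ act on functions of $(w,z)$ *with $z$ held fixed*. The symbol $O_j$ denotes $t^j$ times a function of $(w,\theta,t)$ which is smooth up to $t=0$. The first two claims do not use the bound on $\dim\mathcal K_w$.

**Claim 1.** *Every nonempty open subset of $M\times S$ contains a nonempty open product $U\times\Sigma$, with $\Sigma$ a spherical cap, over which there is a function $L=t^2h(w,\theta,t)$ with the following properties. The factor $h$ is smooth and positive for $|t|<t_0$, and for $0<t<t_0$,*
$$V_aL=0\quad\text{whenever }\langle a,u\rangle=0. \tag{4}$$

Take a product $U_*\times\Sigma_*$ in the given set, with $\Sigma_*$ a small cap. For each smooth unit tangent field $\alpha$ on $\Sigma_*$, define a vector field $\Xi_\alpha$ on $U_*\times\Sigma_*\times\mathbb R$ by
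$$\dot w=tV_{\alpha(\theta)}(w),\qquad \dot\theta=\langle\theta,g\rangle\theta-g,\qquad \dot t=-t\langle\theta,g\rangle,$$
where $g=G_w(\alpha(\theta))$. This field preserves $z=\pi(w)+t\theta$.

In the region $t>0$, runs using hyperplanes through $z$ can follow any finite concatenation of trajectories of the fields $\pm\Xi_\alpha$ with arbitrary accuracy. Indeed, the hyperplane through $z$ with normal $\alpha\cos\eta+\theta\sin\eta$ has residual $t\sin\eta$. In local coordinates it produces the update
$$w+\eta\,tV_\alpha(w)+O(\eta^2),$$
locally uniformly and for either sign of $\eta$. This is Euler's scheme up to a second order error, so it converges as $\eta\to0$.

Let $q$ be the largest dimension spanned at a point by the $\Xi_\alpha$ and their iterated brackets. Choose $Z_1,\dots,Z_q$ among these fields which are independent somewhere. Their coefficients are polynomials in $t$, so
$$Z_1\wedge\dots\wedge Z_q=\sum_{j\ge d}t^jP_j(w,\theta),\qquad P_d\not\equiv0 .$$
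Work near a point $(w,\theta,0)$ at which $P_d\neq0$. There $t^{-d}Z_1\wedge\dots\wedge Z_q$ is smooth, nonzero and, by continuity, decomposable. It defines a smooth distribution $\mathcal F$ of rank $q$. For $t\ne0$, the maximality of $q$ shows that $\mathcal F$ is the span of all the fields and brackets. By continuity, $\mathcal F$ is involutive also at $t=0$, and $z$ is constant on its leaves.

Suppose that $\mathcal F$ is transverse to $\{t=0\}$ at some point. Then a leaf contains a curve $(w(t),\theta(t),t)$, $0\le t\le t_1$, along which $z=\pi(w(0))$. Apply Chow's theorem in the part of this leaf where $t>0$. For each $t\in(0,t_1)$ we obtain a run which starts at $w(t)$, uses hyperplanes through $z$, and ends with an iterate farther than $t_1/2$ from $z$. As $t\to0$, this contradicts stability.

Thus $\{t=0\}$ is a union of leaves. Take a foliation chart $(\sigma,\sigma')$ centered on this hypersurface, with leaves $\sigma'=\text{const}$, and put $\tau(\sigma,\sigma')=t(0,\sigma')$. The function $\tau$ is constant on leaves, vanishes on $\{t=0\}$, and satisfies $d\tau=dt$ at the center. Hence $\tau/t$ is smooth and positive near the center. The function $L=\tau^2$ satisfies (4), because every unit vector orthogonal to $\theta$ is a value of some $\alpha$. This proves Claim 1.

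**Claim 2.** *There is a smooth field $B_w$ on $M$ of symmetric positive definite matrices of trace one such that $B_wG_w(a)$ is a positive multiple of $a$. Every function $L$ from Claim 1 has the form*
$$L=\tfrac12c(w)\langle B_wu,u\rangle+O_3,\qquad c(w)>0. \tag{5}$$

Put $L_2=t^2h(w,\theta,0)$. It is positive and homogeneous of degree two in $u$, so $\nabla_uL_2\ne0$. Differentiation along $Z$ at fixed $z$ equals differentiation at fixed $u$ minus $\langle d\pi Z,\nabla_u\rangle$. Therefore
$$ZL=-\langle d\pi Z,\nabla_uL_2\rangle+O_2. \tag{6}$$
By (4), $G_w(u^\perp)$ is orthogonal to $\nabla_uL_2$. So $G_w(\theta^\perp)$ lies in a hyperplane for a dense set of pairs $(w,\theta)$, and by continuity for all pairs.

Consequently $G_w$ takes dependent $n$-tuples to dependent $n$-tuples. It also takes dependent triples to dependent triples, since three independent values of $G_w$ can be completed to a basis by further values. Thus the induced map of $\mathbb{RP}^{n-1}$ preserves collinearity.

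By (2), the map $G_w/|G_w|$ of $S$ is homotopic to the identity, hence onto, and by Sard's theorem it has a regular point. The induced map therefore agrees with a projective transformation on an open set. Every point lies on two distinct lines which meet this set, so the two maps agree everywhere.

It follows that $G_w(a)$ is a positive multiple of $Q_wa$ for an invertible matrix $Q_w$. A smooth choice is $Q_we_i=c_iG_w(e_i)$, where $(e_i)$ is the standard basis and $G_w(\sum e_i)=\sum c_iG_w(e_i)$. Let $B_w$ be the positive multiple of $(Q_w^{T})^{-1}$ of trace one.

The orthogonality above now reads $\nabla_uL_2=c(w,u)B_wu$, with $c\ne0$. So, for fixed $w$, the form $\beta=\langle B_wu,du\rangle$ satisfies $\beta\wedge d\beta=0$ on an open cone. The form $d\beta$ is constant, and the values of $\beta$ span all covectors. Since $n\ge3$, we get $d\beta=0$. Hence $B_w$ is symmetric on a dense set of states, and therefore everywhere. It is positive definite by (2).

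Euler's identity gives $L_2=\frac12c\langle B_wu,u\rangle$. Differentiating this in $u$ gives $\nabla_uc=0$, which proves Claim 2.

We now multiply $V_a(w)$ by a positive smooth function of $(w,a)$, homogeneous of degree zero in $a$, so that
$$d\pi\,V_a(w)=B_w^{-1}a. \tag{7}$$
This does not affect $\mathcal E$, $\mathcal K$, (3) or (4).

The bound on the memory enters through two dimension counts. Let $\mathcal T$ be a vector space of dimension at most $n-2$.

(a) If $\mathcal T$ consists of polynomials on $X$, then the vectors $u\ne0$ such that some nonzero element of $\mathcal T$ vanishes on $u^\perp$ form a set of dimension at most $n-2$.

(b) If $\mathcal T\subset\Lambda^2X$, then the vectors $u$ such that $u\wedge\Theta=0$ for some nonzero $\Theta\in\mathcal T$ form a set of dimension at most $n-1$.

These sets are semialgebraic, and the projective space of $\mathcal T$ has dimension at most $n-3$. Each of its points contributes finitely many lines in (a) and at most a plane in (b). The bounds follow by adding dimensions (see [4]).

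Let $\mathcal W(w,a)$ be the span of the partial derivatives of $V_a(w)$ with respect to $a$ of all orders at least two. By (7), $\mathcal W(w,a)\subset\mathcal K_w$. Call a nonempty open product $U\times A$ a *regular box* if $A$ is a ball in $X\setminus\{0\}$ and $\dim\mathcal W$ is constant on $U\times A$. By lower semicontinuity, every nonempty open subset of $M\times(X\setminus\{0\})$ contains a regular box. On a regular box $\mathcal W$ is a smooth bundle which is preserved by differentiation in $a$. Hence it does not depend on $a\in A$.

**Claim 3.** *For every $L$ from Claim 1 there is a function $\lambda=c(w)+O_1$ with the following property. If $U\times A$ is a regular box, $w\in U$, and $u^\perp$ meets $A$, then, wherever $L$ is defined,*
$$V_aL=-\lambda\langle a,u\rangle\quad\text{for all }a\in A. \tag{8}$$

Fix $w$ and write $\Phi(a,u)=V_aL$. Fix also $a\ne0$ and $j\ge2$. As $u$ varies, the polynomials
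$$v\mapsto D_a^j\Phi(a,u)[v,\dots,v]$$
stay in a space of dimension at most $n-2$, since they depend linearly on the restriction of $d_wL$ to $\mathcal K_w$. If $u\perp a$, this polynomial vanishes on $u^\perp$ by (4). The admissible $u\perp a$ form an open subset of a space of dimension $n-1$. By (a) and continuity, the polynomial is zero for all of them. Thus $d_wL$ annihilates $\mathcal W(w,a)$ whenever $a\perp u$.

In particular, $\nabla_a\Phi(a,u)$ is constant on the connected set $u^\perp\setminus\{0\}$. By (4) it has the form $-\lambda u$ there. Evaluating it in the direction $\theta$ and using (5)–(7) gives $\lambda=c+O_1$.

If $u^\perp$ meets $A$, then $d_wL$ annihilates $\mathcal W(w,a)$ for every $a\in A$. So $\Phi(\cdot,u)$ is affine on $A$, and (8) follows.

Now fix a regular box $U_0\times A_0$, with $U_0$ inside the open set given in (i). Choose a basis $a_1,\dots,a_n$ of $X$ in $A_0$, with dual basis $a^1,\dots,a^n$. Put $V_i=V_{a_i}$ and $u_i=\langle a_i,u\rangle$. Write
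$$[V_i,V_j]=\sum_lc_{ij}^lV_l+N_{ij},\qquad C(u)=\sum_{i<j}\sum_lc_{ij}^lu_l\,a^i\wedge a^j,$$
where the fields $N_{ij}$ are vertical.

**Claim 4.** *Let $U_1\times A_1$ be a regular box with $U_1\subset U_0$. Let $\mathcal E'$ be spanned by the fields $V_a$, $a\in A_0\cup A_1$, and their iterated brackets. On some nonempty open set $U_2\subset U_1$, every vertical vector of $\mathcal E'$ annihilates $B$, and*
$$u\wedge C(u)=0\quad\text{for all }u\in X. \tag{9}$$

Since $n\ge3$, the directions $\theta$ for which $\theta^\perp$ meets both $A_0$ and $A_1$ form a nonempty open set. Claims 1 and 3 give a function $L$, over some $U_2\times\Sigma$, which satisfies (8) for all $a\in A_0\cup A_1$.

By (7), $V_iu_j=-\langle a_j,B^{-1}a_i\rangle$ is symmetric in $i$ and $j$. Hence
$$[V_i,V_j]L=u_i\,V_j\lambda-u_j\,V_i\lambda .$$
The bivector with these components has zero exterior product with $u$. It also equals $-\lambda C(u)+\Theta(u)$, where
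$$\Theta(u)=\sum_{i<j}(N_{ij}L)\,a^i\wedge a^j=O_2 .$$
Thus $\lambda\,u\wedge C(u)=u\wedge\Theta(u)=O_3$. Since $u\wedge C(u)$ is a homogeneous quadratic and $c>0$, we obtain (9), and then $u\wedge\Theta(u)=0$.

For fixed $w$, the vectors $N_{ij}(w)$ lie in $\mathcal K_w$. So all the bivectors $\Theta(u)$ lie in one space of dimension at most $n-2$. By (b) and continuity, $\Theta\equiv0$. In other words,
$$N_{ij}L=0. \tag{10}$$

Let $\mathcal N$ be the module of smooth vertical fields $N$ on $U_2$ which take values in $\mathcal E$ and satisfy $NL=0$. We may shrink $U_2$ so that $\mathcal E$ has constant rank, and then $\mathcal N$ is closed under brackets. For $N\in\mathcal N$, (5) gives $N(cB)=0$. Taking traces, we find
$$Nc=0,\qquad NB=0. \tag{11}$$
Consequently $N\lambda=O_1$, and
$$[V_i,N]L=(N\lambda)\,u_i=O_2 .$$
By (5) and (6), each $[V_i,N]$ is vertical. At any state these $n$ vectors lie in $\mathcal K_w$, so they are linearly dependent. Hence the product of $N\lambda$ with some nonzero linear function of $u$ vanishes, and $N\lambda=0$. This shows that $[V_i,N]\in\mathcal N$.

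In view of (10), the module generated by $V_1,\dots,V_n$ and $\mathcal N$ is therefore closed under brackets. By (7) and (8), it contains $V_a$ for every $a\in A_0\cup A_1$. So every vertical vector of $\mathcal E'$ is a value of a field in $\mathcal N$, and (11) proves the claim.

**Claim 5.** *For $w\in U_0$, every vector of $\mathcal K_w$ annihilates $B$.*

Let $\Delta=\{(w,\pi(w)):w\in U_0\}$. For $(w,z)$ near $\Delta$, follow the flows of $V_1,\dots,V_n$ in succession, starting at $w$, for small times chosen so that the final state $\Gamma(w,z)$ lies over $z$. By (7) and the implicit function theorem, $\Gamma$ is well defined and smooth. Put $F(w,z)=B_{\Gamma(w,z)}$.

Take $U_2$ and $A_1$ as in Claim 4. After shrinking $U_2$, the distribution $\mathcal E'$ has constant rank. Since it projects onto $X$, there are box coordinates $(x,y,y')$ in which its leaves are $y=\text{const}$. By Claim 4, $B$ depends only on $(x,y)$. The map $\Gamma$ preserves $y$, so $F(w,z)=B(z,y(w))$ near the part of $\Delta$ over $U_2$. There $V_aF=0$ for all $a\in A_1$.

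The products $U_2\times A_1$ so obtained have dense union in $U_0\times(X\setminus\{0\})$. By continuity, $V_aF$ vanishes to infinite order on $\Delta$ for every $a$. This property passes to iterated brackets. For $N\in\mathcal K_w$, differentiating $B_w=F(w,\pi(w))$ now gives $NB=NF=0$, as claimed.

The last ingredient is an integration step of a familiar kind (compare [2, Lemma 3.1]).

**Claim 6.** *Let $B(x)$ be a smooth field of symmetric positive definite matrices on a simply connected open subset of $X$. Suppose that $\omega_u=\langle B(x)u,dx\rangle$ satisfies $\omega_u\wedge d\omega_u=0$ for every constant vector $u$. Then $\nabla^2f=e^{-\psi}B$ for some smooth $f$ and $\psi$. On a box, these can be chosen to depend smoothly on parameters.*

The forms $\omega_i=\omega_{e_i}$ are a coframe, and $d\omega_i=\gamma_i\wedge\omega_i$ for some one-forms $\gamma_i$. Polarization gives
$$(\gamma_i-\gamma_j)\wedge\omega_i\wedge\omega_j=0 .$$
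So the coefficient of $\omega_l$ in $\gamma_i$ is the same for all $i\ne l$. These coefficients define a smooth form $\gamma$ with $d\omega_i=\gamma\wedge\omega_i$ for all $i$.

Differentiating gives $d\gamma\wedge\omega_i=0$ for all $i$, whence $d\gamma=0$ because $n\ge3$. Write $\gamma=d\psi$. Then $e^{-\psi}\omega_i$ is closed, say equal to $d\xi_i$. The map $\xi$ has the symmetric Jacobian $e^{-\psi}B$, so $\xi=\nabla f$. On a box, all the primitives can be obtained by integrating along segments from the center. This proves Claim 6.

We can now prove (i). Apply Claim 4 with $U_1=U_0$ and $A_1=A_0$. Shrink $U_2$ to a box with coordinates $(x,y,y')$ in which the leaves of $\mathcal E$ are $y=\text{const}$. By Claim 5, $B=B(x,y)$.

On each leaf, the fields $V_i$ project to $\bar V_i=B(x,y)^{-1}a_i$. For constant $u$ we have
$$\omega_u(\bar V_i)=u_i,\qquad d\omega_u(\bar V_i,\bar V_j)=-\sum_lc_{ij}^lu_l .$$
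Thus (9) says that $\omega_u\wedge d\omega_u=0$. Claim 6 gives kernels $f(\cdot,y)$, and $f_w=f(\cdot,y(w))$ satisfies (3).

Under the assumptions of (ii), the kernels in (i) are locally independent of $w$, because the first identity in (3) passes to brackets. So the vertical derivatives of $B$ vanish on a dense set, and hence everywhere. As the fibers are connected, $B$ is a smooth function of $x\in\Omega$. By (i), it is locally proportional to a Hessian on a dense open set. Therefore $\omega_u\wedge d\omega_u=0$ on that set, and by continuity on $\Omega$. Claim 6 gives the required kernel. ∎

**Corollary 1.** *Let $n\ge3$ and $m\le n-2$. Consider a projection method for which $\Omega$ is convex, the fibers of $\pi$ are connected, and $\mathcal E_w=T_wM$ on a dense set. It is stable if and only if all its steps are the Bregman projections (1) for one smooth kernel with positive definite Hessian.*

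**Proof.** For a stable method, take $f$ from Theorem 1(ii). Along a trajectory of $V_a$, the derivative of $\nabla f(x)$ is parallel to $a$. This gives (1). The converse was noted after (1). ∎

## 3 A stable method with $n-1$ memory variables

In this section $\Omega$ is the open unit ball, viewed as the Klein model of hyperbolic space, with distance $d$. The method will remember one unit tangent vector. It carries this vector along by parallel transport and halves the component of its motion in that direction.

On $\mathbb R^{1+n}$ put $P\circ P'=-P_0P_0'+\sum_{i\ge1}P_iP_i'$. For $x\in\Omega$ let $\hat x=(1,x)/\sqrt{1-|x|^2}$. Then $\hat x\circ\hat z=-\cosh d(x,z)$, and the form $\circ$ is positive definite on $\hat x^\perp$. Define
$$M=\{(p,e):\ p=\hat x\text{ for some }x\in\Omega,\ \ e\circ p=0,\ \ e\circ e=1\},\qquad \pi(p,e)=x.$$
The fibers are spheres of dimension $n-1$. For a row $a$, put $\nu=(\langle a,x\rangle,a)$, so that
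$$\nu\circ\hat z=\frac{\langle a,z-x\rangle}{\sqrt{1-|z|^2}}. \tag{12}$$
In particular $\nu\circ p=0$. Let $W_a$ be the vector field
$$\dot p=v,\qquad \dot e=(v\circ e)\,p,\qquad\text{where } v=\nu-\tfrac12(\nu\circ e)\,e. \tag{13}$$
It preserves the equations defining $M$ and is linear in $a$. Let $R(w,a,b)$ be the point of the trajectory of $W_a$ through $w$ whose iterate lies on $H(a,b)$.

**Theorem 2.** *For $n\ge2$, this construction defines a projection method with $m=n-1$, whose update exists for every hyperplane meeting $\Omega$. It has the following properties.*

*(i) Every run using hyperplanes through a point $z\in\Omega$ satisfies*
$$\sinh d(x^k,z)\le\sqrt2\,\sinh d(x^0,z).$$
*In particular, the method is stable.*

*(ii) For every finite linear system with a solution in $\Omega$, the iterates of every cyclic run converge to a solution.*

*(iii) $\mathcal E_w=T_wM$ for all $w$, and the method is not of Bregman type on any nonempty open set.*

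**Proof.** Differentiating (12) with respect to $z$ at $z=x$ shows that, along $W_a$,
$$\frac{\langle a,\dot x\rangle}{\sqrt{1-|x|^2}}=\nu\circ v\ge\tfrac12\,\nu\circ\nu>0. \tag{14}$$
Put
$$L(w,z)=(p\circ\hat z)^2+(e\circ\hat z)^2-1 .$$
The component of $\hat z$ in $p^\perp$ has length $\sinh d(x,z)$. Hence
$$\sinh^2d(x,z)\le L(w,z)\le2\sinh^2d(x,z), \tag{15}$$
and the sublevel sets of $L(\cdot,z)$ are compact. Since $v+(v\circ e)e=\nu$, we have
$$W_aL=2(p\circ\hat z)(\nu\circ\hat z)=-\frac{2\cosh d(x,z)}{\sqrt{1-|z|^2}}\,\langle a,z-x\rangle. \tag{16}$$

Let $z\in H(a,b)\cap\Omega$ and $x\notin H(a,b)$. Changing the signs of $a$ and $b$ if necessary, assume that $b>\langle a,x\rangle$. By (16), $L(\cdot,z)$ decreases strictly along $W_a$ until the hyperplane is reached. So the trajectory stays in a compact set, on which (14) bounds $\langle a,\dot x\rangle$ away from zero. It therefore reaches the hyperplane, at a unique time.

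The implicit function theorem shows that $R$ is smooth. It is exact and transitive by construction, and $V_a$ is a positive multiple of $W_a$. The decrease of $L$, together with (15), proves (i).

For (ii), let $z\in\Omega$ be a solution and let $T:M\to M$ be one full sweep. The sequence $T^jw^0$ has a cluster point $w^*$. Since $L(T^jw^0,z)$ converges, we have $L(Tw^*,z)=L(w^*,z)$. Every nontrivial step decreases $L$ strictly, so $x^*=\pi(w^*)$ solves all the equations. Now $L(w^k,x^*)$ is nonincreasing and has a subsequence tending to zero. By (15), $x^k\to x^*$.

For (iii), note that the fields $W_a$ span the distribution $\{(v,(v\circ e)p):v\in p^\perp\}$. For constant $P\in\mathbb R^{1+n}$, the field
$$Z_P=\big(P+(P\circ p)p,\ (P\circ e)p\big)$$
is a section of this distribution. At a state where $P,P'\in p^\perp$, differentiation gives
$$[Z_P,Z_{P'}]=\big(0,\ (P'\circ e)P-(P\circ e)P'\big).$$
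Taking $P'=e$, and $P$ orthogonal to $p$ and $e$, produces every vertical vector. Thus $\mathcal E_w=T_wM$.

If (3) held on an open set, the kernel would therefore be locally independent of the state. The directions $G_w(a)$ would then be locally independent of $e$. By (13), the maps $\nu\mapsto\nu-\frac12(\nu\circ e)e$ on $p^\perp$ would be proportional for all nearby $e$. This is impossible, because the eigenspace of the smallest eigenvalue is $\mathbb Re$. ∎

Hence $n-2$ cannot be replaced by $n-1$ in either part of Theorem 1 or in Corollary 1, even if convergence is added to the hypotheses.

## 4 Applications

Call a method on $\Omega=X\setminus\{0\}$ *scale invariant* if, for every state $w$ and every $c\ne0$, there is a state $w'$ over $c\,\pi(w)$ such that $G_{w'}(a)$ is parallel to $G_w(a)$ for all $a$. We remove the origin because powers of a norm are usually not smooth there.

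**Corollary 2.** *Suppose that a scale invariant method on $X\setminus\{0\}$ satisfies all the hypotheses of Theorem 1(ii). Then its kernel can be taken to be $\|x\|^r$, for some $r>1$ and some uniformly convex smooth norm. If it is a projection method, its steps have the form $x^+=J_r^*(sa+J_r(x))$ of [6, Theorem 2], where $J_r=\nabla\|\cdot\|^r$ and $J_r^*=J_r^{-1}$.*

**Proof.** Scale invariance gives $\nabla^2f(cx)=\chi(c,x)\nabla^2f(x)$ with $\chi>0$. For fixed $c$, the rows of both Hessians are closed forms. Hence $d\chi\wedge d(\partial_if)=0$ for all $i$, and $\chi$ does not depend on $x$. It is continuous and multiplicative in $c$, so $\chi(c)=|c|^{r-2}$ for some real $r$.

Put $\xi(x)=\nabla^2f(x)x$ and $g(x)=\langle\xi(x),x\rangle>0$. Euler's identity gives
$$D\xi=(r-1)\nabla^2f,\qquad \nabla g=r\xi .$$
Along a great circle $x(\phi)$ of $S$, parametrized by arc length, integration by parts yields
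$$(r-1)\int_0^{2\pi}\langle\nabla^2f(x)x',x'\rangle\,d\phi=\int_0^{2\pi}g(x)\,d\phi>0 .$$
Thus $r>1$, and $\nabla^2g=r(r-1)\nabla^2f$ shows that $g$ can replace $f$.

With $g(0)=0$, the function $g$ is even, strictly convex and homogeneous of degree $r$. So $g^{1/r}$ is a smooth strictly convex norm, and in finite dimensions such a norm is uniformly convex. The formula for $x^+$ follows by integrating (3). ∎

Next, let $M\subset\mathbb R^{n+m}$ be open and let $\pi:M\to X$ be a smooth submersion. For a step size $\eta>0$, consider gradient descent on one squared residual at a time:
$$w^+=w+\eta\,\big(b-\langle a,\pi(w)\rangle\big)\,D\pi(w)^Ta. \tag{17}$$
The following result derives from stability the time-changed mirror structure studied in [3].

**Corollary 3.** *Let $n\ge3$ and $m\le n-2$, and suppose that (17) is stable for some $\eta>0$. Near every state in a dense open set, each trajectory of $\dot w=-\nabla(\ell\circ\pi)(w)$, for any smooth loss $\ell$, satisfies*
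$$\frac{d}{dt}\nabla f(x)=-\kappa(w)\nabla\ell(x).$$
*Here $\kappa>0$, and the kernel $f$ depends on the initial state but not on $\ell$.*

**Proof.** We have $V_a=\eta D\pi^Ta$. By (3), $f_w$ is constant along the trajectory, and $\nabla^2f_w\,D\pi D\pi^T$ maps each vector to a positive multiple of itself. This matrix is therefore $\kappa(w)I$ with $\kappa(w)>0$. ∎

**Remarks.** (i) Claim 2 holds for any finite amount of memory. Metric projections move along $\nabla\|\cdot\|_*(a)$, where $\|\cdot\|_*$ is the dual norm. If this direction is always parallel to $B^{-1}a$, with $B$ symmetric, the norm is Euclidean. So, for $n\ge3$, no smooth method which moves in the metric projection directions of a non-Euclidean norm is stable, however it uses its memory.

(ii) The assumption $n\ge3$ is needed. Take a non-Euclidean norm in the plane whose dual is $C^\infty$ off the origin, and let $\rho$ be the rotation through a right angle. For a metric projection onto a line through $z$, the vector $x^+-z$ is parallel to $\rho a$. If it is nonzero, the gradient there of the antinorm $\|\rho^{-1}\cdot\|_*$ (see [15]) is orthogonal to the step. By convexity, the antinorm of the error does not increase. This stable method has $m=0$ and is not of Bregman type.

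(iii) Condition (2) excludes inertial methods, which keep moving when the current equation holds. We do not know the memory threshold for such methods or for merely continuous updates. Nor do we know whether Theorem 1 extends to infinite dimensional spaces with arbitrary finite memory.

**An example.** Let $n=3$ and
$$\pi(v_1,v_2,v_3,y)=(v_1,\ v_2,\ v_3+yv_1),$$
so that there is one additional trainable weight. Up to the factor $\eta$, the fields of (17) for the coordinate rows are
$$\partial_{v_1},\qquad \partial_{v_2},\qquad \partial_{v_3}+y\,\partial_{v_1}+v_1\partial_y .$$
The bracket of the first and third is $\partial_y$, so $\mathcal E_w=\mathbb R^4$. The fibers of $\pi$ are lines, and
$$D\pi\,D\pi^T=\begin{pmatrix}1&0&y\\0&1&0\\y&0&1+y^2+x_1^2\end{pmatrix}.$$
The directions of the steps thus vary along a fiber. By Theorem 1(ii), the method (17) is unstable for every step size $\eta>0$.
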